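# In-Trajectory Inverse Reinforcement Learning Without a Rationality Model: Optimal Regret from One Ongoing Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In-trajectory inverse reinforcement learning (IRL) watches one trajectory unfold and keeps producing plans that serve the demonstrator's goal. Existing guarantees assume a known rule that turns rewards into behavior. Here the reward, the policy regularizer and the discount factor are all unknown, the trajectory need not mix, and regret is measured in the unknown objective itself. We give one deterministic algorithm, polynomial-time on finite MDPs, for $d$-dimensional linear rewards, effective horizon $H$ and a nonparametric class of separable regularizers. Its regret is $\tilde O(H^3(d+T^{1/3}))$ for an optimal demonstrator, and polylogarithmic in $T$ if that demonstrator is entropy-regularized or perfectly rational. For an arbitrary demonstrator, its regret exceeds the demonstrator's by $\tilde O(H^{5/2}\sqrt{dT})$ under every such objective. These bounds are independent of the state space and polylogarithmic in the number $K$ of actions. An extension to non-separable regularizers attains $T^{(K-1)/(K+1)}$. All three exponents of $T$ are optimal. The plans also yield a reward estimate that, on stationary ergodic trajectories, is consistent whenever the reward is identifiable.

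## 1 Introduction

IRL explains behavior by a reward together with a *rationality model*, which says how noisy and how far-sighted the demonstrator is. The usual choice is Shannon-entropy regularization with a given discount factor [2]. The choice matters. Behavior alone does not separate rewards from arbitrary planners [3], and mild misspecification can cause large reward errors [4].

Liu and Zhu [1] introduced in-trajectory IRL, in which the learner must act before the only available trajectory ends. Their examples are a moving shooter and an investor, whose rationality models an observer would not know. Their analysis fixes the regularizer and the discount factor, assumes ergodicity, and leaves reward identifiability open. Moreover, their loss at time $t$ has weight $\gamma^t$, so even a constant sequence of iterates has bounded local regret. The underlying question is therefore still open: can an observer of one trajectory learn to serve the demonstrator's actual objective, and how quickly?

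**Contribution statement.** We answer this question without fixing a rationality model. There are three contributions.

First, we give an algorithm whose plans are asymptotically at least as good as the demonstrator under every linear reward, continuous convex regularizer and admissible discount factor. It needs no resets, mixing or optimality of the demonstrator. When the demonstrator is optimal, it attains fast rates that adapt to the unknown regularizer (Theorem 1).

Second, we prove lower bounds that match the exponents of $T$ (Theorem 2).

Third, we extract a reward estimate from the plans, bound its error along the observed trajectory, and determine its limit (Theorem 3).

## 2 Related works

**A known rationality model.** Apprenticeship learning [5, 6] matches a demonstrator on unregularized linear rewards at the rate $n^{-1/2}$. Schlaginhaufen and Kamgarpour [7] prove $n^{-1}$ rates from $n$ independent trajectories with a fixed Shannon regularizer. For one-step optimal decisions, Sakaue et al. [8] obtain logarithmic regret and robustness to suboptimality. The optimal regret for that case is now known to be $O(\sqrt d)$ [9, 10], which is sharper than our bound there. Reward hedging [11, 12] gives fast rates for general reward classes from correct demonstrations. None of these works learns the regularizer.

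**An unknown noise model.** Additive utility shocks in dynamic discrete choice are equivalent to a convex regularizer [13]. Semiparametric work on that model studies identification and large-sample inference [14, 15, 16]. In one-step prediction, unknown links are handled by the Isotron [17] and by omniprediction [18, 19, 20]. Our guarantee over all objectives is a counterpart of omniprediction for planning. We know of no earlier regret bound for IRL in an MDP with an unknown regularizer.

**Borrowed tools.** Choosing a forecast so that bettors cannot gain is defensive forecasting [21]; see also [22, 23] and the weights in [11, 12]. We use proper scores [24], betting with the online Newton step [25, 26], the performance-difference argument [27] and chaining [28]. Our curvature condition corresponds to mixability [29].

## 3 Problem Formulation

The environment has a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $K\ge2$ actions, a transition kernel $P$, and features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$. Let $\Delta$ be the simplex on $\mathcal A$, with vertices $e_a$.

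The learner is given $T\ge2$, $H\ge1$ and a finite list $\mathcal C$ that contains $(P,\phi)$. Known dynamics and features correspond to $|\mathcal C|=1$. Put
$$\bar d=d+\log|\mathcal C|,\qquad b=4+\log(KT).$$
The notation $\tilde O$ hides absolute constants and fixed powers of $b$.

An *objective* is a triple $w=(\theta,\Omega,\gamma)$ with $\|\theta\|_2\le1$, a continuous convex $\Omega:\Delta\to\mathbb R$, and $0\le\gamma\le1-1/H$. Its reward is $r_\theta=\langle\theta,\phi\rangle$. Playing $p\in\Delta$ in state $s$ pays
$$\rho_w(s,p)=\langle r_\theta(s,\cdot),p\rangle-\Omega(p).$$
Let $V_w^\pi$ be the expected discounted payoff of a policy $\pi$, and let $V_w$ be the optimal value.

The demonstrator generates a single infinite trajectory. At time $t$ it chooses $q_t\in\Delta$ using the past, the state $s_t$ and any private randomness. Then $a_t\sim q_t$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$.

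The learner sees only states and actions. Before seeing $(s_t,a_t)$, it outputs a *plan* $\pi^t=(\pi^t_k)_{k\ge0}$, where $\pi^t_k:\mathcal S\to\Delta$ is the rule to use $k$ steps ahead. Its regret is the loss from following each plan from the current state:
$$\mathrm{Reg}_T(w)=\sum_{t<T}\big[V_w(s_t)-V_w^{\pi^t}(s_t)\big],\qquad R^L(w)=\mathbb E\,\mathrm{Reg}_T(w).$$
The corresponding quantity for the demonstrator is
$$R^E(w)=\mathbb E\sum_{t<T}\Big[V_w(s_t)-\sum_{k\ge0}\gamma^k\rho_w(s_{t+k},q_{t+k})\Big].$$
It is zero if the demonstrator is optimal for $w$. Ties may be broken arbitrarily.

Rates require a curvature condition. Let $\psi(p)=\sum_ap_a\log p_a$.

**Definition 1.** A regularizer $\Omega$ is *regular* if $\psi-\Omega$ is convex and $|\Omega(e_a)|\le1$ for all $a$. It is *separable* if $\Omega(p)=\sum_af(p_a)$ for a continuous $f$ such that $f$ and $x\log x-f$ are convex on $[0,1]$ and $f(0)=f(1)=0$.

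Separable regularizers are regular, and the condition on $f(0),f(1)$ only fixes an additive constant. Examples are $\Omega=0$, the Shannon regularizers $\tau\psi$ with $\tau\le1$, and Tsallis regularizers of index above one. Every smooth convex function on $\Delta$ is regular after scaling. Scaling $(\theta,\Omega)$ by $L$ scales both regrets by $L$, so the learner need not know the scale.

**Difficulties of the problem.**

(i) Under stochastic dynamics, maximum likelihood is a non-convex problem even for a known Shannon regularizer [7]. Here it also contains an unknown function.

(ii) The regularizer cannot be matched like a feature, because $\Omega(q_t)$ depends on a distribution from which we see one sample.

(iii) A plan can be good from $s_t$ and poor at states that only the demonstrator visits. The natural statistic comparing the two then has small mean and large variance, which obstructs fast rates.

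## 4 Algorithm and Theoretical Analysis

We describe the algorithm, state its guarantees, and then turn to the reward. All proofs are in Appendix A.

### 4.1 The proposed algorithm

**Scores.** To address difficulty (ii), we replace $-\Omega$ by a payoff that depends on an announced distribution and a realized action.

**Definition 2.** A *score family* of dimension $m$ is a continuous map $\chi:\Delta\times\mathcal A\to\mathbb R^m$ with $\|\chi\|_1\le7$. It *$\delta$-represents* $\Omega$ if some $\sigma=\langle c,\chi\rangle$ with $\|c\|_\infty\le b$ satisfies, for all $p,y\in\Delta$,
$$\langle\sigma(p,\cdot),y\rangle\ge-\Omega(y),\qquad \langle\sigma(p,\cdot),p\rangle\le-\Omega(p)+\delta.\tag{1}$$

We use the following families. The resolution $h$ ranges over $1,\frac12,\frac14,\dots$ subject to $h^2\ge1/T$.

- *Shannon family.* Set $\chi(p,a)=-b^{-1}\log\big((1-\frac1T)p_a+\frac1{KT}\big)$.
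- *Separable families.* For $j=0,\dots,\lceil b\rceil/h$, let $x_j=\min\{1,e^{jh}/(KT)\}$ and $\omega_j(x)=(1-|h^{-1}\log(1+KTx)-j|)_+$. Set $\chi(p,a)=\big(\omega_j(p_a),\ x_j\sum_{a'}\omega_j(p_{a'})\big)_j$.
- *General families.* Let $n=\lceil\sqrt K/h\rceil$ and $\omega_j(p)=\prod_a(1-|n\sqrt{p_a}-j_a|)_+$ for $j\in\mathbb Z_{\ge0}^K$. Set $\chi(p,a)=(\omega_j(p)\mathbf 1\{a=a'\})_{j,a'}$, dropping coordinates that vanish identically.

**Lemma 1.**

(a) The Shannon family $(2/T)$-represents $\tau\psi$ for every $\tau\in[0,1]$.

(b) The separable family has dimension $O(b/h)$ and $40h^2$-represents every separable regularizer.

(c) The general family has dimension $O_K(h^{-(K-1)})$ and $16h^2$-represents every regular regularizer.

The *basic version* of the algorithm uses the Shannon and separable families. The *full version* uses all three kinds.

**Critics.** A critic $i\in I$ is a choice of $(P_i,\phi_i)\in\mathcal C$, a family $\chi_i$ of dimension $m_i$, and numbers
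$$\gamma_i\in T^{-1}\mathbb Z\cap[0,1-1/H],\qquad \eta_i\in\{2^{-l}:1\le l\le\lceil\log_2T\rceil\}.$$
The set $I$ contains all such choices. Let $\beta_i=\gamma_i+\eta_i(1-\gamma_i)$ and $N=\lceil2H\log T\rceil$.

A *committee* stores, for every critic, a wealth $W_i$, a matrix $A_i$, and a guess of the reward and score
$$z_i\in Z_i=\{\theta:\|\theta\|_2\le1\}\times[-1,1]^{m_i}.$$

**Policy update.** A committee builds a plan backwards. Start with the vector $\mathbf U_{i,N}=0$. For $k=N-1,\dots,0$, define
$$\mathbf Q_{i,k}(s,p,a)=\big(\phi_i(s,a),\chi_i(p,a)\big)+\gamma_i(P_i\mathbf U_{i,k+1})(s,a),$$
$$F_k(s,p,a)=\frac{\sum_iW_i\beta_i^k\langle z_i,\mathbf Q_{i,k}(s,p,a)\rangle}{\sum_iW_i}.$$
Choose $p=\pi_k(s)$ such that
$$\max_aF_k(s,p,a)-\sum_ap_aF_k(s,p,a)\le1/T,\tag{2}$$
and set $\mathbf U_{i,k}(s)=\sum_ap_a\mathbf Q_{i,k}(s,p,a)$. From stage $N$ on, the plan plays uniformly.

**Reward update.** After $N$ further observations, each critic compares $\pi^t$ with the demonstrator. Using the vectors computed for that plan, it forms
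$$g_{i,t}=\frac1{64H^2}\sum_{k<N}\beta_i^k\Big[\mathbf Q_{i,k}\big(s_{t+k},\pi^t_k(s_{t+k}),a_{t+k}\big)-\mathbf U_{i,k}(s_{t+k})\Big].\tag{3}$$
With $x=\langle g_{i,t},z_i\rangle$ and $\tilde g=g_{i,t}/(1+x)$, it updates, in this order,
$$W_i\leftarrow W_i(1+x),\qquad A_i\leftarrow A_i+\tilde g\tilde g^\top,\qquad z_i\leftarrow\Pi^{A_i}_{Z_i}\big(z_i+3A_i^{-1}\tilde g\big).\tag{4}$$
Here $\Pi^A_Z$ is the projection onto $Z$ in the norm defined by $A$.

> **Algorithm 1: Committee in-trajectory IRL**
>
> Create $N$ committees, each with $W_i=1$, $z_i=0$ and $A_i$ equal to the identity.
>
> For $t=0,\dots,T-1$, using committee $t\bmod N$:
> 1. If $t\ge N$, apply (4) with $g_{i,t-N}$ to every critic.
> 2. Compute and output $\pi^t$ by the policy update.
> 3. Observe $(s_t,a_t)$.

**Lemma 2.** Condition (2) is always solvable. For finite $\mathcal S$, a round of the basic version takes $\mathrm{poly}(|\mathcal S|,K,d,H,T,|\mathcal C|)$ real operations and one convex quadratic program per critic. The same holds for the full version when $K$ is fixed.

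**Discussion on the design.** A critic gains wealth when the demonstrator beats the plan according to that critic's guess. Condition (2) keeps the total wealth bounded whatever the demonstrator does. The condition is local to each state and stage, so critics with different discount factors and dynamics can share one plan.

The inflated weight $\beta_i>\gamma_i$ addresses difficulty (iii). With weight $\gamma_i$, the plan's errors at later demonstrator states cancel from the mean of (3) but remain in its variance. With weight $\beta_i$ they also enter the mean, which then controls the variance.

### 4.2 Theoretical analysis

The first step holds on every trajectory.

**Lemma 3.** For every critic $i$ and every $z\in Z_i$, we have $|\langle g_{i,t},z\rangle|\le\frac12$ and
$$\sum_{t=0}^{T-N}\log(1+\langle g_{i,t},z\rangle)\le N\Gamma_i,\qquad \Gamma_i=1+\log|I|+2(d+m_i)\log(1+T).$$

The second step converts this into a comparison with the demonstrator.

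**Proposition 1.** Let $\Omega$ be regular. Suppose that a family of dimension $m$ used by the algorithm $\delta$-represents $\Omega$, with $\delta\le40$. Let $\Lambda=H^3b^3(\bar d+m)$. For every demonstrator and every objective $w=(\theta,\Omega,\gamma)$,
$$R^L(w)\le R^E(w)+C\Big(\sqrt{\Lambda R^E(w)}+\Lambda+H\delta T\Big),$$
where $C$ is an absolute constant.

The algorithm does not depend on $w$, so the next bounds hold simultaneously.

**Theorem 1.** Both versions of Algorithm 1 satisfy (a)–(c). The full version also satisfies (d) and (e).

(a) For every demonstrator and every $w$ with separable $\Omega$,
$$R^L(w)\le R^E(w)+\tilde O\big(H^{5/2}\sqrt{\bar dT}\big).$$

(b) If the demonstrator is optimal for $w$ and $\Omega$ is separable, then
$$R^L(w)=\tilde O\big(H^3(\bar d+T^{1/3})\big).$$

(c) If the demonstrator is optimal for $w$ and $\Omega=\tau\psi$ with $\tau\in[0,1]$, then $R^L(w)=\tilde O(H^3\bar d)$, uniformly in $\tau$.

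(d) If the demonstrator is optimal for $w$ and $\Omega$ is regular, then, with $C_K$ depending only on $K$,
$$R^L(w)=\tilde O\big(H^3(\bar d+C_KT^{(K-1)/(K+1)})\big).$$

(e) For every demonstrator and every fixed objective, with no curvature condition, $R^L(w)\le R^E(w)+o(T)$.

With $\Omega=0$, part (a) says that the plans earn as much true reward as the demonstrator, up to a vanishing average. Part (e) includes the regularizers induced by additive utility shocks of unknown distribution [13].

Bounded nonlinear rewards that are Lipschitz in a bounded $d'$-dimensional parameter are covered as well. List a $1/T$-net of them in $\mathcal C$ as one-dimensional features. This changes each regret by at most $2H$ and gives $\bar d=O(d'\log T)$, although the running time becomes exponential in $d'$.

The exponents in (a), (b) and (d) cannot be improved, even by randomized learners with unlimited computation.

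**Theorem 2.**

(a) For every $K$ and $T$, there is a known environment with known $\theta$ and $\gamma$ in which every learner has $R^L(w)\ge c_KT^{(K-1)/(K+1)}$ for some regular $\Omega$ and its optimal demonstrator. Here $c_K>0$. For $K=2$, the regularizer can be taken separable.

(b) For every $T$, there is a known environment with $d=2$ and $K=O(T)$ in which every learner has $R^L(w)-R^E(w)\ge\sqrt{T/2}$ for some demonstrator and some $w$ with $\Omega=0$.

### 4.3 Reward identifiability

Let $|\mathcal C|=1$. Let $\mathcal W$ be a set of objectives whose regularizers are $\mu$-strongly convex in $\|\cdot\|_1$. This set encodes normalizations and prior knowledge. Each $w\in\mathcal W$ has a unique optimal stationary policy $\pi_w$.

In the spirit of two-step estimation [30], we select the objective that best explains the learner's own plans. Choose $\hat w\in\mathcal W$ with
$$\mathrm{Reg}_T(\hat w)\le\inf_{w\in\mathcal W}\mathrm{Reg}_T(w)+1.$$
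The learner can evaluate this criterion. For fixed $\gamma$ it is convex in $(\theta,\Omega)$, since $V^\pi_w$ is linear in $(\theta,\Omega)$ and $V_w=\sup_\pi V_w^\pi$.

**Theorem 3.** Suppose the demonstrator follows $\pi_{w^*}$ for some $w^*\in\mathcal W$.

(a) On every trajectory,
$$\sum_{t<T}\|\pi_{\hat w}(s_t)-\pi_{w^*}(s_t)\|_1^2\le\frac{8\,\mathrm{Reg}_T(w^*)+4}{\mu}.$$

(b) Suppose also that $\mathcal W$ is compact, with the supremum norm on regularizers, and that the states are stationary and ergodic with marginal $\nu$. For the full version, the distance from $\hat w$ to
$$\mathcal W^*=\{w\in\mathcal W:\pi_w=\pi_{w^*}\ \ \nu\text{-a.e.}\}$$
tends to zero in probability. All members of $\mathcal W^*$ generate the same trajectory law from $\nu$.

In setting (b), $\hat\theta$ is therefore consistent if all members of $\mathcal W^*$ share one reward parameter. If they do not, no estimator is consistent for all of them.

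## 5 Conclusion

One ongoing trajectory is enough to match a demonstrator without knowing its reward, noise model or discount factor. For an optimal demonstrator, an unknown temperature and discount factor cost only logarithmic factors. An unknown separable regularizer costs $T^{1/3}$, and an unknown regular one costs $T^{(K-1)/(K+1)}$. One algorithm attains all of these rates.

## References

[1] S. Liu and M. Zhu. In-trajectory inverse reinforcement learning: Learn incrementally before an ongoing trajectory terminates. NeurIPS, 2024.

[2] B. Ziebart, J. A. Bagnell and A. Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

[3] S. Armstrong and S. Mindermann. Occam's razor is insufficient to infer the preferences of irrational agents. NeurIPS, 2018.

[4] J. Skalse and A. Abate. Quantifying the sensitivity of inverse reinforcement learning to misspecification. ICLR, 2024.

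[5] P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.

[6] U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

[7] A. Schlaginhaufen and M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599.

[8] S. Sakaue, T. Tsuchiya, H. Bao and T. Oki. Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. NeurIPS, 2025.

[9] S. Sakaue. Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.

[10] A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme and D. Woodruff. Optimal and efficient online inverse optimization. arXiv:2610.08735.

[11] N. Joshi et al. Learning to answer from correct demonstrations. ICLR, 2026.

[12] P. Dewasurendra. Multiscale reward hedging from correct demonstrations. arXiv:2608.06825.

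[13] K. Chiong, A. Galichon and M. Shum. Duality in dynamic discrete-choice models. Quantitative Economics, 2016.

[14] A. Norets and X. Tang. Semiparametric inference in dynamic binary choice models. Review of Economic Studies, 2014.

[15] N. Buchholz, M. Shum and H. Xu. Semiparametric estimation of dynamic discrete-choice models. arXiv:1605.08369.

[16] A. Norets and K. Shimizu. Semiparametric Bayesian estimation of dynamic discrete choice models. arXiv:2202.04339.

[17] A. Kalai and R. Sastry. The Isotron algorithm: High-dimensional isotonic regression. COLT, 2009.

[18] P. Gopalan, L. Hu, M. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[19] A. Gollakota, P. Gopalan, A. Klivans and K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS, 2023.

[20] L. Hu, K. Tian and C. Yang. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577.

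[21] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. AISTATS, 2005.

[22] S. Kakade and D. Foster. Deterministic calibration and Nash equilibrium. COLT, 2004.

[23] G. Farina and J. C. Perdomo. An efficient black-box reduction from online learning to multicalibration, and a new route to Φ-regret minimization. arXiv:2604.19592.

[24] L. Savage. Elicitation of personal probabilities and expectations. JASA, 1971.

[25] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[26] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[27] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[28] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. COLT, 2015.

[29] T. van Erven, M. Reid and R. Williamson. Mixability is Bayes risk curvature relative to log loss. JMLR, 2012.

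[30] V. J. Hotz and R. Miller. Conditional choice probabilities and the estimation of dynamic models. Review of Economic Studies, 1993.

## Appendix A: Proof

### A.1 Notions

With $Q_w=r_\theta+\gamma PV_w$, the Bellman equation reads $V_w(s)=\max_p[\langle Q_w(s,\cdot),p\rangle-\Omega(p)]$. Define the one-step gap
$$\varepsilon_w(s,p)=V_w(s)-\langle Q_w(s,\cdot),p\rangle+\Omega(p)\ge0.$$
The continuation value of a plan is at most $V_w$, so
$$V_w(s)-V_w^\pi(s)\ge\varepsilon_w(s,\pi_0(s)).\tag{5}$$

Let $\Omega$ be regular. Both $\Omega$ and $\psi-\Omega$ are convex and at most $1$ at the vertices. Hence $|\Omega|\le1+\log K$, $|\rho_w|\le b$, and all values are at most $Hb$ in absolute value.

These two convex functions have a differentiable sum, so each is differentiable in the relative interior of $\Delta$. For interior $x$, the Bregman divergence satisfies $0\le D_\Omega(y,x)\le\mathrm{KL}(y\|x)$. In the same way, for separable $\Omega$ and $x\in(0,1]$,
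$$0\le D_f(y,x)\le y\log(y/x)-y+x\le(y-x)^2/x.\tag{6}$$
Also $0\le f'(x')-f'(x)\le\log(x'/x)$ for $0<x\le x'\le1$. At $1$ we use the left derivative.

### A.2 Proof of Lemma 1

**(a)** Let $x_a=(1-1/T)p_a+1/(KT)$ and $c=\tau b$. Then $\langle\sigma(p,\cdot),y\rangle=-\tau\psi(y)+\tau\mathrm{KL}(y\|x)$. Moreover $\mathrm{KL}(p\|x)\le-\log(1-1/T)\le2/T$.

**(b)** Let $\alpha(x)=xf'(x)-f(x)=D_f(0,x)$, which lies in $[0,x]$ by (6). In particular $f'(1)\in[0,1]$, so $|f'(x_j)|\le b$. Take the coefficients $(-f'(x_j),\alpha(x_j)/x_j)_j$. The weights $\omega_j$ sum to one, so
$$\langle\sigma(p,\cdot),y\rangle=-\Omega(y)+\sum_a\sum_j\omega_j(p_a)D_f(y_a,x_j).$$
This proves the first inequality in (1).

Put $u_a=p_a+1/(KT)$, so that $\sum_au_a\le3/2$. If $\omega_j(p_a)>0$, the node before clipping at $1$ equals $u_ae^v$ with $|v|<h$. Clipping can only decrease $(p_a-x_j)^2/x_j$. Since $|e^v-1|\le2h$, (6) gives
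$$D_f(p_a,x_j)\le\frac{2(KT)^{-2}+8h^2u_a^2}{u_a/e}\le e\Big(\frac2{KT}+8h^2u_a\Big).$$
The sum over $a$ is at most $e(2/T+12h^2)\le40h^2$. Finally, $\|\chi\|_1\le1+3e/2\le7$.

**(c)** For interior $x$, let $\ell_x(a)=-\Omega(x)-\langle\nabla\Omega(x),e_a-x\rangle$. Then
$$\langle\ell_x,y\rangle=-\Omega(y)+D_\Omega(y,x),\qquad |\ell_x(a)|\le1+\log(1/x_a).$$
For a retained index $j$, put $v_a=(j_a+1)/n$ and $x^{(j)}_a=v_a^2/\|v\|_2^2$. If $\omega_j(p)>0$, then $\sqrt{p_a}<v_a<\sqrt{p_a}+2/n$. Therefore
$$x_a^{(j)}\ge(n+2\sqrt K)^{-2}\ge1/(16KT),$$
and the coefficients $c_{j,a}=\ell_{x^{(j)}}(a)$ are bounded by $b$.

The weights sum to one, so the first inequality in (1) holds. For the second, $\log\|v\|_2^2\le\|v\|_2^2-1$ and the last inequality in (6) give
$$\mathrm{KL}(p\|x^{(j)})\le\sum_a\frac{(p_a-v_a^2)^2}{v_a^2}\le4\sum_a(v_a-\sqrt{p_a})^2\le\frac{16K}{n^2}\le16h^2.$$
The retained indices lie within distance $\sqrt K$ of the sphere of radius $n$. Comparing volumes shows that there are $O_K(n^{K-1})$ of them. ∎

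### A.3 Proof of Lemma 2

For $z\in Z_i$ we have $|\langle z,(\phi_i,\chi_i)\rangle|\le8$. Hence
$$|\langle z,\mathbf Q_{i,k}\rangle|\le8H,\qquad|\langle z,\mathbf U_{i,k}\rangle|\le8H.\tag{7}$$
Fix $k$ and $s$. Kakutani's theorem, applied to $p\mapsto\arg\max_{y\in\Delta}\langle F_k(s,p,\cdot),y\rangle$, gives a point at which the left side of (2) is zero. That left side is $\frac12$-Hölder in $p$ with constant $\mathrm{poly}(K,H,T)$. A fixed grid of size $(KHT)^{O(K)}$ therefore contains a solution of (2). Taking the first one gives a measurable plan.

In the basic version, $F_k(s,p,a)=c_a+\zeta(p_a)+c_0(p)$, where $\zeta$ is Lipschitz with constant $L=2KT^{3/2}$. Consider the potential
$$\Phi(p)=\sum_a\Big(c_ap_a+\int_0^{p_a}\zeta(x)\,dx\Big),$$
whose range is $O(H)$. If (2) fails, let $a$ be a maximizing action and replace $p$ by $p+u(e_a-p)$ with $u=1/(2LT)$. This raises $\Phi$ by at least $u/T-Lu^2=1/(4LT^2)$. So (2) holds after $O(HLT^2)$ steps.

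The number of critics, their dimensions and $N$ are polynomial in the stated parameters. ∎

### A.4 Proof of Lemma 3

We have $1-\beta_i=(1-\eta_i)(1-\gamma_i)\ge1/(2H)$. Thus
$$\sum_k\beta_i^k\le2H,\qquad\beta_i^N\le1/T.$$
Together with (7), this gives $|\langle g_{i,t},z\rangle|\le\frac12$ on $Z_i$. Since $Z_i$ contains the Euclidean unit ball, $\|\tilde g\|_2\le1$.

Fix a committee. It makes at most $T/N$ plans at times $t\le T-N$. For the analysis, apply (4) to each of them. Summing (2) over the observed pairs in a window gives
$$\sum_iW_i\langle g_{i,t},z_i\rangle\le\frac NT\sum_iW_i.$$
Total wealth therefore never exceeds $e|I|$, and $\log W_i\le1+\log|I|$ at the end.

Now fix a critic and index its updates by $j$. Let $z_j$ be the guess before update $j$, and let $A_j$ be the matrix after it. Put $v_j=\langle\tilde g_j,z-z_j\rangle\in[-\frac23,2]$. Then
$$\log(1+\langle g_j,z\rangle)-\log(1+\langle g_j,z_j\rangle)=\log(1+v_j)\le v_j-v_j^2/6.$$
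The projection is non-expansive, so
$$\|z_{j+1}-z\|^2_{A_j}\le\|z_j-z\|^2_{A_{j-1}}+v_j^2-6v_j+9\|\tilde g_j\|^2_{A_j^{-1}}.$$
Let $n=d+m_i$. We have $\|z\|_2^2\le n$ and $\|\tilde g_j\|^2_{A_j^{-1}}\le\log(\det A_j/\det A_{j-1})$. Telescoping yields
$$\sum_j(v_j-v_j^2/6)\le\frac{n+9n\log(1+T)}6\le2n\log(1+T).$$
Since $\sum_j\log(1+\langle g_j,z_j\rangle)=\log W_i$, this committee contributes at most $\Gamma_i$. Sum over the $N$ committees. ∎

### A.5 Proof of Proposition 1

We begin with a variance bound that holds for any demonstrator.

**Claim 1.** Let $\Omega$ be regular, fix $s$, and write $\varepsilon(y)=\varepsilon_w(s,y)$. Suppose $X\in[-B,B]^K$ with $B\ge2$, and $\langle X,y\rangle\ge-\varepsilon(y)$ for all $y\in\Delta$. Then, for all $q\in\Delta$,
$$\mathrm{Var}_{a\sim q}X(a)\le4B\big(\langle X,q\rangle+2\varepsilon(q)\big).$$

*Proof.* Let $\bar X$ and $v$ be the mean and variance of $X$ under $q$, and let $u=1/(2B)$. The vectors $y_a^\pm=q_a(1\pm u(X(a)-\bar X))$ lie in $\Delta$ and average to $q$. Since $\psi-\varepsilon$ is convex,
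$$\varepsilon(y^+)+\varepsilon(y^-)-2\varepsilon(q)\le\mathrm{KL}(y^+\|q)+\mathrm{KL}(y^-\|q)\le2u^2v.$$
The last step bounds KL by the chi-square divergence. Since $\varepsilon(y^+)\ge0$,
$$\bar X-uv=\langle X,y^-\rangle\ge-2\varepsilon(q)-2u^2v.$$
The claim follows from $u-2u^2\ge1/(4B)$. ∎

**Step 1: choice of the critic.** Rounding $\gamma$ down to the grid changes the value of every policy by at most $H^2b/T$. Each regret then changes by at most $2H^2b$. We may therefore assume that $\gamma$ is on the grid.

Take the critic with the true $(P,\phi,\gamma)$, the given family, and a value $\eta$ to be chosen later. Let $\sigma=\langle c,\chi\rangle$ satisfy (1). Put
$$z^\circ=(\theta,c),\qquad G_t=64H^2\langle g_{i,t},z^\circ\rangle,\qquad\varepsilon_t=\varepsilon_w(s_t,q_t).$$

**Step 2: decomposition of $G_t$.** Fix $t\le T-N$ and write $\pi=\pi^t$. This plan is determined by the observations before time $t$. Define
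$$U_k=\langle z^\circ,\mathbf U_{i,k}\rangle,\qquad Y_k=V_w-U_k+\frac\delta{1-\gamma}+\gamma^{N-k}Hb.$$
Let $V_k^\pi$ be the true value of the plan from stage $k$ on. The second inequality in (1) gives $U_k\le V_k^\pi+\delta/(1-\gamma)+\gamma^{N-k}Hb$. Hence
$$Y_k\ge V_w-V_k^\pi\ge0.\tag{8}$$

At the state $s=s_{t+k}$, define
$$X_k(a)=Q_w(s,a)+\sigma(\pi_k(s),a)-V_w(s),\qquad D_k=\langle X_k,q_{t+k}\rangle+\varepsilon_{t+k}.$$
The first inequality in (1) gives $\langle X_k,y\rangle\ge-\varepsilon_w(s,y)$ for all $y$. In particular $D_k\ge0$. Since $|\sigma|\le7b$ and $|U_k|\le8Hb$, each of $Y_k$, $|X_k|$, $D_k$, $\varepsilon_{t+k}$ and $\delta$ is at most $B=20Hb$.

Substituting these definitions into (3) gives
$$G_t=\sum_{k<N}\beta^k\Big[X_k(a_{t+k})+Y_k(s_{t+k})-\gamma PY_{k+1}(s_{t+k},a_{t+k})-\delta\Big].$$
After telescoping,
$$G_t=Y_0(s_t)+J_t-\mathcal E_t+M_t+M'_t,\tag{9}$$
where
$$\begin{aligned}
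J_t&=\sum_{k<N}\beta^k\big[(\beta-\gamma)Y_{k+1}(s_{t+k+1})+D_k\big],\\
\mathcal E_t&=\sum_{k<N}\beta^k(\varepsilon_{t+k}+\delta)+\beta^NY_N(s_{t+N}),\\
M_t&=\sum_{k<N}\beta^k\big[X_k(a_{t+k})-\langle X_k,q_{t+k}\rangle\big],\\
M'_t&=\gamma\sum_{k<N}\beta^k\big[Y_{k+1}(s_{t+k+1})-PY_{k+1}(s_{t+k},a_{t+k})\big].
\end{aligned}$$
Here $0\le J_t\le4HB$ and $0\le\mathcal E_t\le5HB$. Both $M_t$ and $M'_t$ are sums of martingale differences.

**Step 3: the second moment.** Claim 1 bounds the conditional variance of $X_k(a_{t+k})$ by $4B(D_k+\varepsilon_{t+k})$. Therefore
$$\mathbb EM_t^2\le4B\,\mathbb E[J_t+\mathcal E_t].$$
Since $0\le Y_{k+1}\le B$ and $\beta-\gamma\ge\eta/H$,
$$\mathbb E(M'_t)^2\le B\sum_{k<N}\beta^k\,\mathbb EY_{k+1}(s_{t+k+1})\le\frac{HB}\eta\,\mathbb EJ_t.$$
Applying Cauchy–Schwarz to the five terms of (9), we obtain
$$\mathbb EG_t^2\le45HB\;\mathbb E\big[Y_0(s_t)+\mathcal E_t+J_t/\eta\big].$$
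With $\lambda=\eta/(45HB)$, it follows that
$$\mathbb E[G_t-\lambda G_t^2]\ge(1-\eta)\mathbb EY_0(s_t)-(1+\eta)\mathbb E\mathcal E_t.\tag{10}$$

**Step 4: the demonstrator's term.** Let $\kappa_t\in[0,2Hb]$ be the expectation of the $t$-th summand of $R^E$, defined for all $t\ge0$. Then $\kappa_t=\mathbb E\varepsilon_t+\gamma\kappa_{t+1}$. Summing over $t<T$ gives
$$\frac1{1-\gamma}\sum_{t<T}\mathbb E\varepsilon_t=R^E+\frac{\gamma(\kappa_0-\kappa_T)}{1-\gamma}\le R^E+HB.$$
Using $1-\beta=(1-\eta)(1-\gamma)$ and $\beta^N\le1/T$, we conclude that
$$\sum_{t\le T-N}\mathbb E\mathcal E_t\le\frac{R^E+HB}{1-\eta}+2H\delta T+B.\tag{11}$$

**Step 5: conclusion.** The vector $z=64H^2\lambda z^\circ$ belongs to $Z_i$, and $\langle g_{i,t},z\rangle=\lambda G_t$. Lemma 3 and the inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ give
$$\sum_{t\le T-N}(G_t-\lambda G_t^2)\le N\Gamma_i/\lambda.$$
Combine this with (8), (10) and (11), and bound the regret of the last $N$ rounds by $NB$. We have $(1+\eta)/(1-\eta)^2\le1+10\eta$ and $HBN\Gamma_i=O(\Lambda)$. Thus
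$$R^L\le(1+10\eta)R^E+O(\Lambda/\eta)+6H\delta T.$$
Since $R^E\le\Lambda T$, the grid contains an $\eta$ within a factor two of $\min\{\frac12,\sqrt{\Lambda/R^E}\}$. This choice proves the proposition. ∎

### A.6 Proof of Theorem 1

**(b)–(d).** Apply Proposition 1 with $R^E=0$ and the families of Lemma 1. Use $h\asymp T^{-1/3}$ for (b), the Shannon family for (c), and $h\asymp T^{-1/(K+1)}$ for (d).

**(e).** For regular $\Omega$, the choice in (d) and the bound $R^E\le2HbT$ give $R^L-R^E=o(T)$.

Now let $\Omega$ be any continuous convex function and fix $\epsilon>0$. It is uniformly within $\epsilon$ of a smooth convex $\Omega'$, namely a scaled log-sum-exp of finitely many affine minorants. For a large $L\ge1$, the function $\Omega'/L$ is regular. Apply the regular case to $(\theta/L,\Omega'/L,\gamma)$ and rescale. Replacing $\Omega'$ by $\Omega$ changes $R^L-R^E$ by at most $2H\epsilon T$. Let $T\to\infty$ and then $\epsilon\to0$.

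**(a).** Apply Lemma 3 to $\lambda z$, where $z\in Z_i$ and $\lambda\in(0,1]$. This gives $\sum_t\langle g_{i,t},z\rangle\le N\Gamma_i/\lambda+\lambda T/4$. The sum is also at most $T/2$. Optimizing $\lambda$ yields
$$\sum_{t\le T-N}\langle g_{i,t},z\rangle\le\sqrt{N\Gamma_iT}.\tag{12}$$

Round $\gamma$ as in A.5, and take the smallest $\eta$, which is at most $1/T$. Let $\sigma_l$ be the score from Lemma 1(b) at resolution $h=2^{-l}$. Let $l_*$ be the finest level, where $h^2<4/T$.

The statistic $G_t=G_t(r,\sigma)$ is linear in the pair of functions $(r,\sigma)$ and does not depend on the family used to express them. Therefore
$$G_t(r_\theta,\sigma_{l_*})=G_t(r_\theta,\sigma_0)+\sum_{l=1}^{l_*}G_t(0,\sigma_l-\sigma_{l-1}).$$

The score $\sigma_l$ interpolates the node values of $-f'$ and $\alpha$ linearly in the variable $\log(1+KTx)$. The grids are nested, so $\sigma_l-\sigma_{l-1}$ belongs to the span of the level-$l$ family. Adjacent nodes $x\le x'$ satisfy $x'/x\le e^h$, and so
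$$0\le f'(x')-f'(x)\le h,\qquad 0\le\alpha(x')-\alpha(x)=\int_x^{x'}u\,df'(u)\le x'-x\le2hx.$$
Hence the coefficients of $\sigma_l-\sigma_{l-1}$ are at most $2h$ in absolute value.

At level $l$, we have $\Gamma_i=O(b(\bar d+b2^l))$. Applying (12) at each level gives
$$\sum_{t\le T-N}G_t(r_\theta,\sigma_{l_*})\le\tilde O\Big(H^2\sqrt{NT}\sum_{l\ge0}2^{-l}\sqrt{\bar d+2^l}\Big)=\tilde O\big(H^{5/2}\sqrt{\bar dT}\big).$$
On the other hand, (9) gives $\mathbb EG_t\ge\mathbb EY_0(s_t)-\mathbb E\mathcal E_t$. Since $\eta\le1/T$ and $\delta\le160/T$, the right side of (11) is $R^E+O(HB)$. Use (8) and add $NB$ for the last rounds. ∎

### A.7 Proof of Theorem 2

Both constructions use $\gamma=0$.

**(a)** We use Assouad's method. Let $k=K-1$, and parameterize $p$ by $x=(p_1,\dots,p_k)$. Put
$$n=\lceil T^{1/(k+2)}\rceil,\qquad h=\frac1{8Kn},\qquad \bar x=(1/K,\dots,1/K).$$
Divide $[\frac1{4K},\frac1{2K}]^k$ into $n^k$ cubes of side $2h$, with centers $x_j$. The states are the indices $j$, drawn independently and uniformly. The reward is $r(j,a)=(x_j-\bar x)_a/2$ for $a\le k$, and $r(j,K)=0$. It is linear with $d=1$.

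Fix a smooth function $\Phi$ supported in $(-1,1)^k$ with $\Phi(y)=-y_1$ on $[-\frac12,\frac12]^k$. Choose $\zeta\in(0,\frac14]$ such that $\zeta\|\nabla^2\Phi\|\le\frac14$ everywhere. For $v\in\{\pm1\}^{n^k}$, let
$$\Omega_v(p)=\tfrac14\|x-\bar x\|_2^2+\zeta h^2\sum_jv_j\Phi\big((x-x_j)/h\big).$$
Its Hessian has eigenvalues in $[\frac14,\frac34]$, while those of the Hessian of $\psi$ are at least $1$. So $\Omega_v$ is regular. The first-order condition shows that the optimal choice in state $j$ is $x_j+2\zeta hv_je_1$.

Flipping $v_j$ changes the action distribution only in state $j$. The chi-square divergence there is at most $(4\zeta h)^2(4K+2)\le1/(2n^2)$. The KL divergence between the two laws of the observations is thus at most $Tn^{-k}/(2n^2)\le\frac12$. By Pinsker's inequality, when $v$ is uniform, every guess of $v_j$ is wrong with probability at least $\frac14$.

Use the sign of the first coordinate of $\pi_0^t(j)-x_j$ as the guess. By strong convexity, a wrong guess costs at least $\frac18(2\zeta h)^2$ in state $j$. Since $s_t$ is independent of the plan, the regret averaged over $v$ is at least
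$$T\zeta^2h^2/8\ge c_KT^{k/(k+2)}.$$

For $K=2$, also add the mirror images of the bumps under $p_1\leftrightarrow p_2$. Their supports are disjoint from the original ones, so the argument is unchanged. Now $\Omega_v=f(p_1)+f(p_2)$ with $0\le f''\le\frac12$, which is separable up to an additive constant.

**(b)** The states are $51T$ equally spaced unit vectors in $\mathbb R^2$. An action is a pair $(u,s')$, where $u\in\{\pm1\}$ and $s'$ is the next state. Let $\phi(s,(u,s'))=us$.

We build a deterministic trajectory against the given learner, starting from $S_0=0$. Given the prefix, let $\bar u_t$ be the expectation of $u$ under $\pi_0^t(s_t)$, averaged over the learner's randomness. Choose $u_t$ with $|u_t-\bar u_t|\ge1$, and set
$$S_{t+1}=S_t+(u_t-\bar u_t)s_t.$$
Since $\|S_{t+1}\|_2\le2T$, we can choose $s_{t+1}$ with $|\langle S_{t+1},s_{t+1}\rangle|\le2\pi/51\le\frac18$. Then $\|S_{t+1}\|_2^2\ge\|S_t\|_2^2+\frac12$ for every $t$.

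For $\theta=S_T/\|S_T\|_2$ and $\Omega=0$, we obtain $R^L-R^E=\langle\theta,S_T\rangle\ge\sqrt{T/2}$. ∎

### A.8 Proof of Theorem 3

**(a)** By (5) and strong convexity, every $w\in\mathcal W$ satisfies
$$\mathrm{Reg}_T(w)\ge\frac\mu2\sum_{t<T}\|\pi^t_0(s_t)-\pi_w(s_t)\|_1^2.$$
Apply this to $\hat w$ and to $w^*$. The triangle inequality and $\mathrm{Reg}_T(\hat w)\le\mathrm{Reg}_T(w^*)+1$ give the bound.

**(b)** The function $Q_w$ is continuous in $w$ in the supremum norm. If two $\mu$-strongly concave functions differ uniformly by at most $\epsilon$, their maximizers differ by at most $2\sqrt{\epsilon/\mu}$. Thus
$$\ell_w(s)=\|\pi_w(s)-\pi_{w^*}(s)\|_1^2$$
is continuous in $w$, uniformly in $s$. Birkhoff's theorem, applied on finite nets of $\mathcal W$, gives
$$\sup_{w\in\mathcal W}\Big|\frac1T\sum_{t<T}\ell_w(s_t)-\int\ell_w\,d\nu\Big|\to0\quad\text{almost surely}.$$
By Theorem 1(e) and Markov's inequality, $\mathrm{Reg}_T(w^*)/T\to0$ in probability. Part (a) then shows that $\int\ell_{\hat w}\,d\nu\to0$ in probability. The map $w\mapsto\int\ell_w\,d\nu$ is continuous on the compact set $\mathcal W$ and vanishes exactly on $\mathcal W^*$. This proves the convergence.

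Finally, let $w\in\mathcal W^*$ and start from $\nu$. By induction on time, the state marginal under $\pi_w$ remains $\nu$, and $\pi_w$ agrees with $\pi_{w^*}$ at the current state almost surely. The two trajectory laws therefore coincide. ∎

## Appendix B: Limitations

Our optimality claims concern the exponents of $T$. We do not claim optimal dependence on $H$, $d$ or the logarithmic factors. The action set is finite, $T$ and a horizon bound $H$ are given, and the true dynamics must belong to a known finite list. Although the regret does not depend on the state space, the planning cost does. The cost of the full version is also exponential in $K$. We report no experiments.
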